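# A sharp stability threshold for the Snowdrift game on dense adaptive simplicial complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the stability of the adaptive simplicial Snowdrift game of Schlager, Clauß and Kuehn extends. We take the limit of many players at fixed edge density and fixed number of simplices per edge. For block-structured initial data, we prove that the game follows closed kinetic equations on bounded time intervals, as long as the fast strategy dynamics is linearly stable. The homogeneous steady state of these equations is locally stable for all values of the other parameters if the probability $\rho$ of a three-player action is at most $\rho_c\approx0.972$. This constant is optimal. For every positive rewiring probability there is an open set of parameters in which the steady state is unstable, although all players act rationally. We also construct parameters for which a stable homogeneous state coexists with a solution that keeps almost all simplices on a small core and has a different level of cooperation.

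> **A link that belongs to a group is reconsidered less often than a link between two individuals, because part of its activity goes into the group game. Well-connected players belong to more triangles, so their links join more groups and last longer. We show that in large dense networks this feedback can destabilize the Snowdrift game, and we compute when it does. The instability appears in the degrees of the players. To first order, it leaves the numbers of cooperators and of each type of link unchanged.**

## I. Introduction

Adaptive networks [1] and higher-order interactions [2] can each change the stability of a collective state. Schlager, Clauß and Kuehn [3] combined them in a Snowdrift game on an adaptive simplicial complex, building on the voter model of Ref. [4]. They derived three moment equations by pair approximation and found numerically that the nontrivial steady state is stable for all reasonable parameters. They took this as evidence that higher-order interactions can hardly destabilize rational best response. It remained open for which parameters this holds in the game itself.

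Other rules are known to give richer dynamics. Oscillations have been observed in an adaptive game with imitation [5] and in a public goods game with payoff-driven hyperedges [6]. Triadic closure can cause bistability [7,8] and, together with homophily, core–periphery structure [9]. The latter models contain an explicit rule for closing triangles, which the game of Ref. [3] does not. Rigorous results on dense adaptive networks are available for voter models [10–12]. The closest to ours is that of Athreya, den Hollander and Röllin [12], where fast node states also average out on a slower graph. To our knowledge, neither a limit theorem nor a stability threshold has been proved for the adaptive simplicial Snowdrift game.

In this work, we let the number of players tend to infinity at fixed edge density and fixed number of simplices per edge. We replace the pair approximation by kinetic equations and prove that they are exact in this limit, provided the strategy equilibrium remains linearly stable (Theorem 1). We then decide the local stability of their homogeneous steady state by the sign of one explicit quantity (Theorem 2). This yields the optimal constant $\rho_c$ (Corollary 3). Finally, we show by example that local stability does not imply global stability (Theorem 4).

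Two conclusions follow for the dense limit. First, the local stability reported in Ref. [3] holds on a large parameter range, but it cannot be extended to all parameters. Second, moment equations that assign the same environment to all players cannot detect its failure. Our results concern the game, and do not contradict the numerical analysis of those equations.

Section II recalls the model, Sec. III gives the kinetic equations, and Sec. IV contains the stability analysis. Section V summarizes the results and their limits. Appendices A–C complete the proofs.

## II. Adaptive simplicial Snowdrift game

### A. Rules

A configuration consists of a simple graph on $N$ nodes with adjacency matrix $A$, a set of $S$ triangles called *simplices*, and strategies $X_i\in\{0,1\}$, where $1$ means defection. An edge is *covered* if it lies in a simplex. The third node of such a simplex is an *apex* of the edge.

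Fix $0<\phi\le1$ and $0<\rho<1$. Each of the $M$ ordered edges $(i,j)$ is selected at rate one, so a unit of time corresponds to $M$ steps in Ref. [3].

- If the edge is covered, then with probability $\rho$ player $i$ chooses a uniform apex $l$ and plays the best response $X_i=1-X_jX_l$.
- Otherwise $i$ acts on the edge. With probability $1-\phi$ it plays the best response $X_i=1-X_j$. With probability $\phi$ it rewires the edge to a cooperator, provided $j$ defects.

The new partner is uniform among the cooperators other than $i$ that are not adjacent to $i$. If there is none, nothing happens. Rewiring destroys all simplices on the edge. As in Ref. [4], each is replaced by converting a random triangle, which we take to be uniform among those that are not yet simplices.

### B. Dense complexes

We let $N\to\infty$ with
$$
M/N^2\to p\in(0,1),\qquad 6S/M\to m\in(0,\infty).
$$
Thus $p$ is the edge density and $m$ is the mean number of simplices per edge. The simulations in Ref. [3] have $p=0.038$ and $m\approx0.7$.

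To allow inhomogeneous states, we divide the nodes into fixed classes $V_1,\dots,V_q$ with $|V_a|/N\to\pi_a>0$. The classes play no role in the rules.

## III. Kinetic equations

### A. Closed system

For $\xi\in\mathbb N_0^q$, let $n_{ab}(\xi)=n_{ba}(\xi)\ge0$ be the fraction of pairs in $V_a\times V_b$ that form an edge with $\xi_c$ apexes in $V_c$ for each $c$. Let $y_a=1-x_a$ be the fraction of defectors in $V_a$. With $|\xi|=\sum_c\xi_c$, put
$$
W_{ab}=\sum_\xi n_{ab}(\xi),\quad R_{ab}=(1-\rho)W_{ab}+\rho\, n_{ab}(0),\quad Q_{abc}=\sum_{\xi\ne0}\frac{\xi_c}{|\xi|}n_{ab}(\xi),\quad m_{abc}=\sum_\xi\xi_c\,n_{ab}(\xi).
$$

Strategies change at rate of order $N$. In the limit they satisfy the constraint
$$
\Phi_a:=(1-\phi)\sum_b\pi_bR_{ab}(1-y_b-y_a)+\rho\sum_{b,c}\pi_bQ_{abc}(1-y_by_c-y_a)=0. \tag{1}
$$
The complex evolves by
$$
\begin{aligned}
\frac{d}{dt}n_{ab}(\xi)={}&(1-W_{ab})\beta_{ab}\mathbf 1_{\xi=0}-\phi(y_a+y_b)(1-\rho\mathbf 1_{\xi\ne0})\,n_{ab}(\xi)\\
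&+\sum_c\alpha_{abc}\big[n_{ab}(\xi-e_c)-n_{ab}(\xi)\big]\\
&+\sum_c\gamma_{abc}\big[(\xi_c+1)n_{ab}(\xi+e_c)-\xi_cn_{ab}(\xi)\big],
\end{aligned}\tag{2}
$$
where $e_c$ is a unit vector. The four terms describe the creation of an edge, its removal, the arrival of a simplex, and the loss of a simplex through one of its other edges. The rates are
$$
\beta_{ab}=\frac{r_ax_b}{Z_a}+\frac{r_bx_a}{Z_b},\qquad r_a=\phi\sum_c\pi_cR_{ac}y_c,\qquad Z_a=\sum_c\pi_c(1-W_{ac})x_c,
$$
$$
\alpha_{abc}=\lambda\pi_cW_{ac}W_{bc},\qquad \gamma_{abc}=\phi(1-\rho)(y_a+y_b+2y_c),
$$
$$
\lambda=\frac{2\phi(1-\rho)\sum_{a,b,c}\pi_a\pi_bm_{abc}(y_a+y_b+y_c)}{\sum_{a,b,c}\pi_a\pi_b\pi_cW_{ab}W_{ac}W_{bc}}.
$$
Summation shows that $p=\sum\pi_a\pi_bW_{ab}$ and $pm=\sum\pi_a\pi_bm_{abc}$ are conserved.

We use the norm $\|n\|=\sum_{a,b,\xi}(1+|\xi|)|n_{ab}(\xi)|$. A continuous solution is *regular* if its third moments in $\xi$ are locally bounded, all $W_{ab}$ and $y_a$ lie in $(0,1)$, and all eigenvalues of $\partial_y\Phi$ have negative real part.

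Regular data have a unique solution for as long as these conditions hold. Indeed, Eq. (1) locally determines $y$ as a smooth function of $R$ and $Q$. For prescribed rates, Eq. (2) is the forward equation of a Markov chain for one pair, and it propagates moments. Duhamel's formula then makes the map from prescribed rates to resulting rates a contraction on short intervals.

### B. Law of large numbers

We measure the distance to the kinetic solution by a variant of the cut norm [13]. Given a set $U$ of nodes, let $\xi^U_{ij}\in\mathbb N_0^{2q}$ count the apexes of $(i,j)$ in each $V_c\cap U$ and $V_c\setminus U$. Let $n^U_{ab}$ be obtained from $n_{ab}$ by assigning each apex of class $c$ to $U$ independently with probability $|V_c\cap U|/|V_c|$. Define
$$
D=\sup\Big|\frac1{N^2}\sum_{i\in I,\,j\in I'}\big[A_{ij}\psi(\xi^U_{ij})-\langle\psi,n^U_{ab}\rangle\big]\Big|,\qquad D_y=\max_a|y_a^N-y_a|.
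$$
The supremum runs over $a,b$, $I\subset V_a$, $I'\subset V_b$, all $U$, and all $\psi$ that are $1$-Lipschitz for the $\ell^1$ distance with $|\psi(0)|\le1$. Here $y^N_a$ is the actual fraction of defectors in $V_a$.

Random configurations *approximate* $(n,y)$ if $D+D_y\to0$ in probability, and the largest numbers of simplices on an edge and on a node are, in probability, $O(\log N)$ and $O(N)$ respectively.

A *random block complex* has independent edges with probabilities $W_{ab}$. Each triangle with classes $a,b,c$ is then made a simplex independently with probability $\sigma_{abc}/N$. The *Erdős–Rényi complex* is the case $W_{ab}=p$, $\sigma_{abc}=m/p^2$. We always choose the initial strategy fractions according to Eq. (1).

**Theorem 1.** *Let $(n,y)$ be a regular solution on $[0,T]$. If the initial configurations approximate $(n(0),y(0))$, then $\sup_{t\le T}(D+D_y)\to0$ in probability, and the configurations at each time $t\le T$ approximate $(n(t),y(t))$. Random block complexes satisfy the hypothesis with*
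$$
n_{ab}|_{t=0}=W_{ab}\bigotimes_c\mathrm{Poisson}(\sigma_{abc}\pi_cW_{ac}W_{bc}).
$$

The proof is in Appendix A. In particular, the fraction of cooperators converges to $f_0=\sum_a\pi_ax_a$.

## IV. Stability analysis

### A. Homogeneous steady state

Call a solution *homogeneous* if $y_a=y$, $W_{ab}=p$, and every edge has $j$ apexes with the same probability $g_j$, their classes being independent with law $\pi$. In the time $ds=2\phi(1-\rho)y\,dt$, Eq. (2) becomes
$$
g'=Lg+e_0,\qquad L=uL_++2L_--1,\qquad u=3m. \tag{3}
$$
Here $(L_+g)_j=g_{j-1}-g_j$, $(L_-g)_j=(j+1)g_{j+1}-jg_j$, and $e_0$ is the unit mass at $0$.

This is an infinite-server queue that is emptied at rate one. It converges exponentially to
$$
g^*=\int_0^\infty e^{-s}\,\mathrm{Poisson}\big(\tfrac u2(1-e^{-2s})\big)\,ds .
$$
The generating function is $\sum_jg_j^*(1-r)^j=G(ur)$, where
$$
G(u)=\int_0^1e^{-u(1-r^2)/2}\,dr=e^{-u/2}\sum_{j\ge0}\frac{(u/2)^j}{j!\,(2j+1)}. \tag{4}
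$$
Integration by parts gives
$$
\Gamma(u):=-uG'(u)=\tfrac12\big[(1+u)G(u)-1\big]. \tag{5}
$$
We omit the argument when it is $u=3m$.

The fraction of covered edges is $P=1-G$. Put
$$
w=1-\rho P,\qquad \theta=\frac{(1-\phi)w}{1-\phi w},\qquad \theta'=\frac{\rho(1-\phi)}{(1-\phi w)^2}.
$$
Here $\theta$ is the share of two-player games among strategy updates, and $\theta'$ is its derivative with respect to the uncovered fraction. Equation (1) reads
$$
x=\theta y+(1-\theta)y^2,\qquad x+y=1. \tag{6}
$$
It has a unique solution in $(0,1)^2$, and $x\le1/2$. The matrix $\partial_y\Phi$ is a negative multiple of $\mathrm{Id}+[\theta+2(1-\theta)y]\mathbf 1\pi^{\mathsf T}$. Hence homogeneous solutions with finite third moments are regular. In particular, the kinetic solution of the Erdős–Rényi complex converges to this steady state.

### B. Stability criterion

Define
$$
\Delta_0=\frac{1+x\theta'K_0}{1-p}-\Big(\frac\rho w-\theta'\Big)\Gamma,\qquad K_0=\frac12\int_0^1e^{-u(1-r^2)/2}\big[1-G(ur^2)+\Gamma(ur^2)\big]dr. \tag{7}
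$$

**Theorem 2.** *(a) If $\Delta_0>0$, the homogeneous steady state is locally exponentially stable for every choice of classes. More precisely, for each bound on the initial third moments, all sufficiently close data $(n,y)$ with the same $p$ and $m$ converge to it exponentially.*

*(b) If $\Delta_0<0$, it is unstable for two classes of equal size. Moreover, there is $c_0>0$ such that the following holds for every small $\varepsilon>0$. Start the game from the Erdős–Rényi complex. There are times $t_0<t_1$, independent of $N$ and with $t_1-t_0=O(\log(1/\varepsilon))$, and a modification of $O(\varepsilon)N^2$ edges and $O(\varepsilon)N$ strategies at time $t_0$ that preserves $p$ and $m$. After this modification, with probability tending to one, the mean degrees of the two classes at time $t_1$ differ by at least $c_0N$.*

The mechanism is easiest to see for $\phi=1$ and small $p$. The mean lifetime of an edge is proportional to $1/(1-\rho+\rho G(u))$. If one player's degree increases by some factor, simplices arrive on its edges faster by the same factor. The condition $\rho\Gamma/w>1$ says that the lifetime then increases by a larger factor.

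We now carry out the spectral part of the proof. The passage to the nonlinear system is in Appendix B.

### C. Linearization

We use the time $s$, with $y$ at its steady value, and consider perturbations $\delta n$ that preserve $p$ and $m$. Put
$$
\omega=\frac1{1-p},\qquad E=\frac w{1-\rho},\qquad \chi=\frac\rho w-\theta',\qquad \zeta=x\theta'.
$$

To first order, all rates depend only on $\delta g_{ab}(j)=p^{-1}\sum_{|\xi|=j}\delta n_{ab}(\xi)$, and these quantities satisfy a closed system. If they vanish, $\delta n$ decays, because edges are removed at rate at least one. The closed system splits into three invariant subspaces.

1. *$\delta g_{ab}$ is independent of $a,b$.* By Eq. (3), $\delta g'=L\,\delta g$, so the perturbation decays.
2. *$\sum_b\pi_b\,\delta g_{ab}=0$ for all $a$.* Then $y$, $\lambda$, $\beta_{ab}$ and the total arrival rates are unperturbed. Including the state "no edge", each pair follows a fixed irreducible, positive recurrent Markov chain. There is no eigenvalue with nonnegative real part.
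3. *$\delta g_{ab}=\delta g_a+\delta g_b$ with $\sum_a\pi_a\,\delta g_a=0$.* We call these *degree modes*. Here $\lambda$ and $\sum_a\pi_ay_a$ are unperturbed, and all $\delta g_a$ satisfy the same equation.

Consider a degree mode and drop the index $a$. Set
$$
d=\sum_j\delta g(j),\qquad \tilde g=\delta g-d\,g^*,\qquad f=\tilde g_0,\qquad \eta=\delta y/y .
$$
Thus $d$ is the relative change of the degree and $f$ is the change of the uncovered fraction. Equation (1) gives $\delta x=\theta'f\,(y-y^2)$, that is, $\eta=-\zeta f$.

The fluxes of edge creation and removal both equal $pE$ at the steady state. The contributions of the class to their relative changes are, respectively,
$$
-\frac{pd}{1-p}+\frac12\Big(d+\frac{\rho f}w+\frac{pd}{1-p}-\frac{y\eta}x\Big)\qquad\text{and}\qquad d+\frac{\rho f}w+\frac\eta2 .
$$
Subtracting, we obtain
$$
\frac2E\,d'=-\omega d-\chi f. \tag{8}
$$

The arrival rate changes by $ud$. The loss rate per simplex and the removal rate of covered edges each change by $\eta/2$. Therefore
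$$
\tilde g'=L\tilde g+\Big(d'+\frac\eta2\Big)(e_0-g^*)+ud\,L_+g^*+\frac\eta2L_-g^*, \tag{9}
$$
where the coefficient of $e_0$ is determined by $\sum_j\tilde g_j=0$.

To solve Eq. (9), put $v=ue^{-2s}$ and $B(s)=e^{-s-(u-v)/2}$. For any summable sequence $h$,
$$
(e^{sL}h)_0=B(s)\sum_jh_j(1-e^{-2s})^j .
$$
For $h=e_0-g^*$, $uL_+g^*$ and $L_-g^*$ this equals $B(1-G(v))$, $-BvG(v)$ and $B\Gamma(v)$, respectively. Using $B'=-(1+v)B$ and Eq. (5), we find the $s$-derivatives
$$
[B(1-G(v))]'=-Bv,\qquad [B\Gamma(v)]'=-BvG(v),\qquad [BvG(v)]'=-Bv(1+2G(v)). \tag{10}
$$
Define the positive kernels
$$
K=\tfrac12B\,[1-G(v)+\Gamma(v)],\qquad J=-2K'=Bv\,[1+G(v)],
$$
and denote Laplace transforms by hats.

For an eigenvalue $z$ with $\operatorname{Re}z\ge0$, Eqs. (9) and (10) give
$$
(1+\zeta\hat K(z))f=(P-\hat J(z))\,d. \tag{11}
$$
If $d=f=0$, then $\tilde g=0$ by Eq. (9). Hence Eqs. (8) and (11) show that $z$ is a zero of
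$$
\Delta(z)=\Big(\omega+\frac{2z}E\Big)\big(1+\zeta\hat K(z)\big)+\chi\big(P-\hat J(z)\big). \tag{12}
$$
Since $\hat K(0)=K_0$ and $\hat J(0)=P+\Gamma$, we have $\Delta(0)=\Delta_0$.

**Lemma.** *If $\Delta_0>0$, then $\Delta$ has no zero with $\operatorname{Re}z\ge0$. If $\Delta_0<0$, it has a simple zero $z_*>0$ and no other zero with $\operatorname{Re}z\ge z_*$.*

*Proof.* Equation (10) and $(Bv)'=-(3+v)Bv$ give $J'\le-3J$, and hence $K\le J/6$. Convexity of $G$ gives $\Gamma\le P$, so $\hat J(0)\le2P$. Moreover, $\theta'P=\theta(1-\theta)/w$ and $\theta\le w$, so
$$
\zeta P\le\frac12,\qquad \chi P=\frac{1-\theta(1-\theta)}w-1\ge-\frac14 .
$$
Using $2z\hat K(z)=\hat J(0)-\hat J(z)$, we rewrite Eq. (12) as
$$
\Delta(z)=\frac{2z}E+\omega+\chi P+\frac\zeta E\hat J(0)-\hat H(z),\qquad H=\Big(\chi+\frac\zeta E\Big)J-\omega\zeta K .
$$

Suppose first that $6\chi\ge\omega\zeta$. Then $H>0$, where we use that $\chi>0$ if $\zeta=0$. So $\Delta$ has positive derivative on $[0,\infty)$ and tends to infinity. Also $\operatorname{Re}\Delta(z)>\Delta(\operatorname{Re}z)$ for nonreal $z$. Both assertions follow.

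Otherwise $\chi P<\omega/12$. Since $\omega\zeta\hat K(0)\le\omega/6$, we obtain for $\operatorname{Re}z\ge0$
$$
\operatorname{Re}\Delta(z)\ge\tfrac56\omega+\chi P-2|\chi|P\ge\tfrac1{12}.
$$
In this case $\Delta_0>0$ and there is no zero. ∎

### D. The threshold

**Corollary 3.** *The equation $(u^2-2u-1)G(u)=u-1$ has a unique root $u_c>1+\sqrt2$, and $7<u_c<7.1$. Let*
$$
\rho_c=1-\frac1{u_c(u_c-2)}\approx0.972 .
$$

*(i) If $\rho\le\rho_c$, the homogeneous steady state is locally stable for all $\phi$, $p$ and $m$.*

*(ii) If $\rho_c<\rho<1$, it is unstable on a nonempty open set of $(\phi,p,m)$.*

*(iii) If $m=4$, $p\le0.005$ and $0.999\le\rho<1$, it is unstable for every $\phi\in(0,1]$.*

*Proof.* Equation (7) gives
$$
\Delta_0>1-\frac{\rho\Gamma}w=\frac{1-\rho-\rho(\Gamma-G)}w, \tag{13}
$$
and $\Delta_0$ tends to the right-hand side as $\phi\to1$ and $p\to0$. It therefore suffices to maximize $\Gamma-G=[(u-1)G-1]/2$. Its derivative is
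$$
\tfrac12\big[G+(u-1)G'\big]=\frac{u-1-(u^2-2u-1)G}{4u},
$$
which is positive for $u\le1+\sqrt2$.

For larger $u$, the function $G-(u-1)/(u^2-2u-1)$ has derivative $4/(u^2-2u-1)^2>0$ at each of its zeros, by Eq. (5). So it has at most one zero. The series (4) gives $G(7)<0.1763<6/34$ and $G(7.1)>0.1733>6.1/35.21$, which locates it. Thus $\max(\Gamma-G)=1/(u_c^2-2u_c-1)$, and (i) and (ii) follow from Eq. (13).

For (iii), Eq. (5) gives $2K\le BvG(v)$, so $K_0\le\Gamma/2$ by Eq. (10). Consequently
$$
\Delta_0\le\frac{1+\theta'\Gamma/4}{1-p}+\theta'\Gamma-\frac{\rho\Gamma}w. \tag{14}
$$
The series gives $0.09352<G(12)<0.09353$, so $0.10788<\Gamma<0.10795$. Since $w<1/2$, we have $\theta'\le1$ for all $\phi$. The first two terms of Eq. (14) sum to less than $1.1402$, whereas $\rho\Gamma/w>1.141$. ∎

Since $\Delta_0$ is continuous, the instability in (iii) persists for nearby parameters. It also occurs at the values $\phi=1/2$ and $p=0.038$ of Ref. [3]: for $m=3$ and $\rho=0.998$, Eq. (14) gives $\Delta_0<-0.015$.

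### E. Condensation of simplices

The unstable mode leaves $f_0$ unchanged to first order. Far from the steady state, the same feedback changes the level of cooperation, even where that state is locally stable.

**Theorem 4.** *For all sufficiently small $h>0$ there are parameters*
$$
\rho=1-h^3,\qquad \phi=1-\Theta(h),\qquad p=\Theta(h^4),\qquad m=\Theta(h^{-2})
$$
*with the following two properties.*

*(i) The homogeneous steady state is locally stable. It has $f_0=(3-\sqrt5)/2+O(h)$, and a fraction $1-O(h^2)$ of its edges is covered.*

*(ii) There is a random block complex with two classes, $\pi_1=h^2$, and the same $p$ and $m$, whose kinetic solution is regular for all $t\ge0$. Uniformly in $t$, it has $f_0=2/5+O(h)$, only a fraction $O(h)$ of its edges is covered, and a fraction $1-O(h^3)$ of its simplices lies inside $V_1$.*

The construction is in Appendix C. By Theorem 1, the game follows this solution on every bounded time interval. The core persists although its edges and simplices are continually replaced.

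## V. Summary and outlook

We have derived exact kinetic equations for the adaptive simplicial Snowdrift game on large dense complexes with block structure. Their homogeneous steady state is locally stable for all other parameters precisely when $\rho\le\rho_c$. Above this value, simplices can protect edges from rewiring strongly enough to amplify differences in degree. The construction in Theorem 4 shows in addition that $\phi$, $\rho$, $p$ and $m$ do not determine the long-time level of cooperation.

All statements about the game take $N\to\infty$ before $t\to\infty$. We have not treated sparse networks or the borderline case $\Delta_0=0$. We have not shown that the fluctuations of the Erdős–Rényi complex trigger the instability without an imposed perturbation. It also remains open whether the condensed solution is stable under perturbations that split its classes, and whether the homogeneous state is globally attracting for $\rho\le\rho_c$.

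## Appendix A: Proof of the law of large numbers

The proof combines cut-norm estimates [13] with stochastic averaging [14]. We use Freedman's inequality [15]: a martingale started at zero, with jumps at most $b$ and predictable quadratic variation at most $V$, ever exceeds $r$ in absolute value with probability at most $2\exp[-r^2/(2V+2br)]$. Below, $o(1)$ terms tend to zero in probability, uniformly in time and in the test sets and functions.

### 1. Consequences of small $D$

Choosing $I$ according to the sign of the inner sum gives
$$
\frac1N\sum_{i\in V_a}\Big|\frac1N\sum_{j\in I'}\big[A_{ij}\psi(\xi_{ij}^U)-\langle\psi,n_{ab}^U\rangle\big]\Big|\le2D. \tag{A1}
$$
Write $A_{il}A_{jl}-W_{ac}W_{bc}=(A_{il}-W_{ac})A_{jl}+W_{ac}(A_{jl}-W_{bc})$. Applying Eq. (A1) with $\psi=1$ to each term gives, for every $I''\subset V_c$,
$$
\frac1{N^2}\sum_{i\in V_a,\,j\in V_b}\Big|\frac1N\sum_{l\in I''}(A_{il}A_{jl}-W_{ac}W_{bc})\Big|\le4D. \tag{A2}
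$$
In particular, the triangle density is within $O(D)+o(1)$ of the denominator of $\lambda$.

### 2. Random block complexes

Hoeffding's inequality and a union bound over $I,I'$ show that the part of $D$ with $\psi=1$ tends to zero. Only this part enters Eq. (A2).

Given the graph, the entries of $\xi^U_{ij}$ are independent binomial variables. Equation (A2) and Poisson approximation show that the conditional means of the sums in $D$ tend to zero uniformly.

For fixed $I,I',U$ and $k\in\mathbb N_0^{2q}$, consider the number of edges in $I\times I'$ with $\xi^U_{ij}=k$. It depends on at most $N^3$ independent indicators of mean $O(1/N)$, each of which changes it by at most $6$. By Freedman's inequality, a deviation of order $N^2$ has probability $e^{-\Omega(N^2)}$. This permits a union bound over the at most $8^N$ choices of sets.

Large $|k|$ contribute uniformly little, because $N^{-2}\sum_{i,j}|\xi^U_{ij}|^2$ is independent of $U$ and has bounded mean. Hence $D\to0$. Chernoff bounds give the required bounds on the simplices per edge and per node.

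### 3. A priori bounds

Stop the process when $D+D_y$ exceeds a small constant $\delta_0$. Until then, at least a constant multiple of $N^3$ triangles are available for conversion. A new simplex therefore contains a given pair with conditional probability $O(N^{-2})$, and a given node with conditional probability $O(N^{-1})$. The expected number of edges and simplices moved by time $T$ is $O(N^2)$.

By the Markov and Chernoff inequalities, the following bounds hold with probability arbitrarily close to one if $C$ is large:

- at most $CN^2$ edges and simplices are moved;
- each edge lies in at most $C\log N$ simplices;
- each node lies in at most $CN$ simplices.

We also stop if one of these bounds fails. Put $D^*(t)=\sup_{t'\le t}D(t')$.

### 4. Strategies

Let $\varpi_{ij}=1-\rho$ for covered edges and $\varpi_{ij}=1$ otherwise. For a covered edge, let $\bar X_{ij}$ be the fraction of defectors among its apexes. The drift of $X_i$ is $N(\nu_i^+-\nu_iX_i)$, where
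$$
\nu_i=\frac1N\sum_jA_{ij}(1-\phi\varpi_{ij}),\qquad
\nu_i^+=\frac1N\sum_jA_{ij}\big[(1-\phi)\varpi_{ij}(1-X_j)+(1-\varpi_{ij})(1-X_j\bar X_{ij})\big].
$$
Write correspondingly $\Phi_a(y)=\nu_a^+(y)-\nu_ay_a$. Regularity implies $\nu_a>0$, since otherwise $\Phi_a$ vanishes identically.

Apply Eq. (A1) with $U$ the set of defectors, and with $I'$ the defectors or the cooperators of a class. This gives
$$
\frac1N\sum_{i\in V_a}\big(|\nu_i-\nu_a|+|\nu_i^+-\nu_a^+(y^N)|\big)\le CD+o(1). \tag{A3}
$$
Thus $y^N$ has drift $N[\Phi(y^N)+O(D)+o(1)]$.

Choose $L_0$ such that $\|\exp(L_0\,\partial_y\Phi)\|\le1/2$ along the solution, and divide $[0,T]$ into intervals of length $L_0/N$. The jumps of $y^N$ are $O(1/N)$ and occur at rate at most $N^2$. By Freedman's inequality, its martingale increments are $o(1)$ simultaneously on all these intervals. The kinetic solution is Lipschitz in time, so variation of constants gives
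$$
D_y(t+L_0/N)\le\tfrac12D_y(t)+CD_y(t)^2+CD^*(t+L_0/N)+o(1).
$$
Inside an interval, Gronwall's inequality bounds $D_y$ by $C(D_y(t)+D^*)+o(1)$. These constants depend only on the kinetic solution. For small $\delta_0$, iteration yields
$$
D_y(t)\le CD^*(t)+o(1). \tag{A4}
$$

We also need to average individual strategies. The martingale part of $X_i$ has unit jumps and predictable quadratic variation at most $NT$. Since $X_i$ is bounded, with probability tending to one,
$$
\max_i\sup_t\Big|\int_0^t(\nu_i^+-\nu_iX_i)\,dt'\Big|\le N^{-1/3}.
$$
For $i\in V_a$, Eq. (1) gives the identity
$$
\nu_a(X_i-y_a)=-(\nu_i^+-\nu_iX_i)+(\nu_i^+-\nu_a^+(y))-(\nu_i-\nu_a)X_i .
$$
Let $h_i(t)$ be any weights with $|h_i|\le C$ whose total variations sum to $O(N\log N)$. Multiply the identity by $h_i/\nu_a$, integrate the first term by parts, and use Eqs. (A3) and (A4) for the others. Uniformly in such weights, we obtain
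$$
\Big|\int_0^t\frac1N\sum_a\sum_{i\in V_a}h_i(X_i-y_a)\,dt'\Big|\le C\int_0^tD^*\,dt'+o(1). \tag{A5}
$$

### 5. Edges and simplices

Fix $a,b,I,I',U,\psi$ and $t$. By independent thinning, $n^U_{ab}$ solves Eq. (2) with each arrival rate divided between $V_c\cap U$ and $V_c\setminus U$ in proportion to their sizes. Consider one edge with these rates. Let $\psi_{t'}(k)$ be the expected value of $\psi$ at time $t$, given the state $k$ at time $t'$. A removed edge contributes zero.

The function $\psi_{t'}$ is $C$-Lipschitz, and $|\psi_{t'}(0)|\le C$. To see this, couple two edges that differ by one apex. They are removed together unless one is uncovered. In that case the other has one apex, and its expected final number of apexes is bounded.

We compare
$$
F(t')=\frac1{N^2}\sum_{I\times I'}A_{ij}\psi_{t'}(\xi^U_{ij})\qquad\text{with}\qquad\frac{|I||I'|}{N^2}\langle\psi_{t'},n^U_{ab}(t')\rangle .
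$$
By the backward equation, the second quantity changes only through edge creation. The drift of $F$ consists of edge creation and of the differences between actual and limiting rates, multiplied by increments of $\psi_{t'}$.

Two effects can be set aside. First, by Eq. (A1), only $(O(D)+o(1))N$ nodes have no possible new partner. By the a priori bounds, ignoring their failed rewirings costs $O(D)+o(1)$. Second, one rewiring affects the same pair twice with probability $O(N^{-2}\log^2N)$. We may therefore add up its separate effects at a cost $o(1)$.

*Arrival of simplices.* The total rate of destruction is the sum of $2\phi(1-\rho)(X_i+X_j+X_l)$ over all simplices. Testing with the set of defectors and using Eq. (A2), we see that each available triangle is converted at rate $[\lambda+O(D+D_y)+o(1)]/N$. Only $O(N^2)$ triangles are unavailable. By Eq. (A2) and the Lipschitz bound, the error in the drift is $O(D+D_y)+o(1)$.

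*Removal of edges and loss of simplices.* The actual rates are $\phi\varpi_{ij}(X_i+X_j)$ and, for the apex $l$, $\phi(1-\rho)(X_i+X_j+2X_l)$. They are linear in the strategies, so the error has the form of the integrand in Eq. (A5).

The weight $h_i$ is bounded by $C/N$ times the number of edges and simplices at $i$, and is thus $O(1)$. Each move changes the vector $h$ by $O(N^{-1}\log N)$ in $\ell^1$. Between moves, $|\partial_{t'}\psi_{t'}(k)|\le C(1+|k|)$. Hence the total variations sum to $O(N\log N)$, and Eq. (A5) applies.

*Creation of edges.* Node $i$ rewires at rate $\phi\sum_jA_{ij}\varpi_{ij}X_j$. Its new partner lies in $I'$ with probability $z_i(I')/z_i$, where
$$
z_i(I')=\frac1N\sum_{j\in I'\setminus\{i\}}(1-A_{ij})(1-X_j)
$$
and $z_i$ is the same sum over all nodes. This probability is at most one, and $Z_a$ is bounded below. By Eq. (A1), the normalized rate of creation from $I$ into $I'$ is therefore
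$$
\frac{|I|}N\,\frac{r_a(1-W_{ab})}{Z_a}\,\frac1N\sum_{j\in I'}(1-X_j)+O(D+D_y)+o(1).
$$
Equation (A5) replaces $1-X_j$ by $x_b$ after integration in time. Adding the opposite direction gives the creation term of Eq. (2).

*Martingale part.* For each $k$ with $|k|\le C\log N$, the normalized number of edges in $I\times I'$ with $\xi^U_{ij}=k$ has jumps $O(N^{-2}\log N)$ at rate at most $N^2$. Its martingale part exceeds $N^{-1/3}$ with probability $\exp[-\Omega(N^{4/3}/\log^2N)]$. We take a union bound over $I,I',U,k$. Integrating by parts against $\psi_{t'}(k)$ and summing over $k$ loses only a power of $\log N$. So the martingale part of $F$ is uniformly $o(1)$.

Collecting the estimates and using Eq. (A4), we obtain
$$
D^*(t)\le CD(0)+C\int_0^tD^*\,dt'+o(1).
$$
Gronwall's inequality gives $D^*+D_y=o(1)$. Thus, with probability arbitrarily close to one, the process is not stopped before $T$. This proves Theorem 1. ∎

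## Appendix B: Nonlinear stability and instability

Near the steady state, the rates and the creation flux are smooth functions of finitely many bounded linear functionals of $n$. We can therefore write
$$
\delta n'=\mathcal M\,\delta n+\mathcal R(\delta n).
$$
Here $\mathcal M$ is a finite-rank perturbation of the generator for an edge with fixed rates and no creation. The semigroup of the latter has norm at most $(1+u/2)e^{-s}$.

We use the following standard result (Ref. [16], Sec. V.3). A compact perturbation of the generator of an exponentially decaying, strongly continuous semigroup generates a quasi-compact semigroup. Its spectrum in $\operatorname{Re}z\ge0$ consists of finitely many eigenvalues of finite multiplicity. The semigroup is the sum of the corresponding exponential polynomials and an exponentially decaying remainder. We apply this on the invariant subspace that preserves $p$ and $m$.

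While $\|\delta n\|$ is small, arrival rates are bounded above and loss rates below, so third moments stay bounded. The Cauchy–Schwarz inequality gives
$$
\|\mathcal R(\delta n)\|\le C\|\delta n\|\sum_{a,b,\xi}(1+|\xi|)^2|\delta n_{ab}(\xi)|\le C\|\delta n\|^{3/2}. \tag{B1}
$$
If $\Delta_0>0$, Sec. IV C shows that $e^{s\mathcal M}$ decays exponentially. Duhamel's formula and Eq. (B1) prove Theorem 2(a).

Now let $\Delta_0<0$ and $\pi_1=\pi_2=1/2$. Then $\|e^{s\mathcal M}\|\le Ce^{5z_*s/4}$. Let $n^\circ$ be the perturbation whose only nonzero entries are $n^\circ_{11}(0)=2p$ and $n^\circ_{22}(0)=-2p$. It is a degree mode, with initial values $d=1$ and $\tilde g=e_0-g^*$ in class $1$. The Laplace transforms of Eqs. (8) and (9) give
$$
\hat d=\frac2E\,\frac{1+\zeta\hat K}{\Delta},\qquad \hat f=\frac2E\,\frac{P-\hat J}{\Delta}.
$$
By the Lemma and the decomposition above, $d(s)\sim c_1e^{z_*s}$ with $c_1>0$, and $f(s)=O(e^{z_*s})$. Duhamel's formula for the fixed rates then gives $\|e^{s\mathcal M}n^\circ\|\le C_1e^{z_*s}$.

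Choose $t_0$ so that the Erdős–Rényi solution is within $\varepsilon^2$ of the steady state. Add $\varepsilon n^\circ$ at that time, and count $s$ from then on. We follow the usual bootstrap for nonlinear instability [17]. As long as $\|\delta n(s)\|\le2C_1\varepsilon e^{z_*s}$,
$$
\|\delta n(s)-\varepsilon e^{s\mathcal M}n^\circ\|\le C\varepsilon^2e^{5z_*s/4}+C\int_0^se^{5z_*(s-s')/4}(\varepsilon e^{z_*s'})^{3/2}ds'\le C(\varepsilon e^{z_*s})^{3/2}.
$$
The assumed bound thus persists until $\varepsilon e^{z_*s}$ reaches a small constant independent of $\varepsilon$. At that time the degree densities of the two classes differ by a positive constant independent of $\varepsilon$.

To realize the perturbation in the game, join each nonadjacent pair in $V_1$ independently with probability $2\varepsilon p/(1-p)$. Delete each uncovered edge in $V_2$ independently with probability $2\varepsilon/g_0(t_0)$. Finally, change $O(\varepsilon)N$ strategies to match Eq. (1). By Hoeffding's inequality and a union bound, the result approximates the perturbed data. Applying Theorem 1 before and after $t_0$ proves Theorem 2(b). ∎

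## Appendix C: Construction of the condensed solution

### 1. Parameters

Put
$$
y_*=\frac{\sqrt5-1}2,\qquad o_*=\frac{3y_*}2,\qquad \ell_*=\frac{o_*^2}{11},\qquad \mu=\frac{\ell_*}{30},\qquad k_*=\frac{y_*}{18\ell_*^2}.
$$
Take $\rho=1-h^3$, $\phi=1-k_*h/5$ and $\pi_1=h^2$. Initially, let
$$
W_{11}=\ell_*h,\qquad W_{12}=o_*h^4,\qquad W_{22}=h^4 .
$$
Place simplices only inside $V_1$ and inside $V_2$, with means $1/(30h^3)$ and $k_*h$ per edge. Then $p=h^4(1+O(h))$ and $pm=\mu h^2(1+O(h^3))$.

Expanding the integral (4) at $r=1$ gives $G=u^{-1}+u^{-2}+O(u^{-3})$. Hence $G=O(h^2)$ and $\Gamma-G=O(h^4)$. Equation (13) gives $\Delta_0>0$. Also $\theta=O(h^3)$, so Eq. (6) proves Theorem 4(i).

For (ii), we express all rates in the time $\tau=\phi(1-\rho)t$ and write
$$
W_{11}=h\ell,\qquad m_{222}=h^5k,\qquad n_{ab}(0)=h^4U_{ab}.
$$
Consider an interval on which
$$
|\ell-\ell_*|+|k-k_*|\le h^{1/2},\quad |y_1-y_*|+|y_2-\tfrac35|\le h^{1/3},\quad U_{11}\le2,\quad W_{12}\le3.02\,h^4. \tag{C1}
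$$
We will improve each of these bounds strictly, with constants independent of the length of the interval.

### 2. Orders of magnitude

Conservation of edges gives $W_{22}=h^4(1+O(h))$. The triangle density is $h^9\ell^3(1+O(h))$, so $\lambda=O(h^{-7})$. It follows that
$$
\alpha_{121}=O(1),\qquad \alpha_{112},\ \alpha_{122},\ \alpha_{222}=O(h),\qquad \alpha_{221}=O(h^3).
$$
Equation (2) implies
$$
m_{abc}'=\alpha_{abc}W_{ab}-2(y_a+y_b+y_c)m_{abc}. \tag{C2}
$$
Hence $m_{112}=O(h^2)$, $m_{121}=O(h^4)$, $m_{122}=O(h^5)$ and $m_{221}=O(h^7)$. A fraction $1-O(h^3)$ of the simplices therefore lies inside $V_1$, and
$$
\lambda=6y_1\mu\,\ell^{-3}h^{-7}(1+O(h)). \tag{C3}
$$
The analogous equation for the second factorial moment gives $\sum_\xi|\xi|(|\xi|-1)n_{22}(\xi)=O(h^6)$. Thus $Q_{222}=h^5(k+O(h))$ and $R_{22}=h^4(1+O(h))$. Moreover, $Q_{111}=h(\ell+O(h))$ and $R_{11},R_{12}=O(h^4)$.

### 3. Strategies

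Substitution in Eq. (1) gives
$$
h^{-3}\Phi_1=\ell(1-y_1-y_1^2)+O(h),\qquad h^{-5}\Phi_2=\frac{k_*}5(1-2y_2)+k(1-y_2-y_2^2)+O(h).
$$
The errors are polynomials in $y$ with coefficients $O(h)$. There is therefore a unique root near $(y_*,3/5)$, which we use as the initial value, and
$$
y_1=y_*+O(h),\qquad y_2=Y(k)+O(h).
$$
Here $Y$ is smooth, $Y(k_*)=3/5$ and $Y'(k_*)>0$. The matrix $\partial_y\Phi$ has negative trace and positive determinant, as regularity requires. Put $o=y_*Y(k)/(1-Y(k))$, which equals $o_*$ at $k=k_*$.

### 4. The core

Equations (C2) and (C3) give
$$
k'=6y_*\mu\,\ell^{-3}-6kY(k)+O(h). \tag{C4}
$$
Equation (2) at $\xi=0$ gives
$$
h^3U_{12}'=y_2U_{12}+\frac{y_2x_1}{x_2}-(y_1+y_2)U_{12}+O(h)=-y_*(U_{12}-o)+O(h).
$$
Since $o'=O(1)$ and $U_{12}=o$ initially, we have $U_{12}=o+O(h)$.

The creation flux inside $V_1$ is then $h(2y_*o^2+O(h))$. Consequently
$$
\ell'=2y_*(o^2-\ell-U_{11})+O(h),\qquad h^3U_{11}'=2y_*\Big[o^2-\Big(1+\frac{3\mu}\ell\Big)U_{11}\Big]+O(h).
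$$
In the second equation we used that $N_1=h^{-4}\sum_{|\xi|=1}n_{11}(\xi)$ is bounded. This follows from $N_1'\le\alpha(U_{11}-N_1)+O(h^{-3})$, where $\alpha=\alpha_{111}+\alpha_{112}=\Theta(h^{-3})$.

It follows that $U_{11}<1$ and $U_{11}=o^2\ell/(\ell+3\mu)+O(h+e^{-\tau/h^3})$. Hence
$$
\ell'=2y_*\Big(\frac{3\mu o^2}{\ell+3\mu}-\ell\Big)+O\big(h+e^{-\tau/h^3}\big). \tag{C5}
$$
Without their error terms, Eqs. (C5) and (C4) have the equilibrium $(\ell_*,k_*)$. The Jacobian there has the sign pattern $\left(\begin{smallmatrix}-&+\\-&-\end{smallmatrix}\right)$, so both eigenvalues have negative real part. The quadratic terms are $O(h)$ by Eq. (C1). Variation of constants gives
$$
|\ell-\ell_*|+|k-k_*|=O(h)
$$
uniformly in time. This improves the first three bounds in Eq. (C1).

### 5. Edges between the classes

It remains to show that simplices do not spread along these edges. Their total arrival rate is
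$$
\frac{y_*}{5\ell_*}\,\frac{W_{12}}{h^4}+O(h)<4.8,
$$
because $y_*/(5\ell_*)<1.583$. Covered edges are removed at rate $y_1+y_2>1.2$, and each simplex is lost at rate greater than $2.4$. Also $U_{12}<0.93<3G(4)$, since $G(4)>0.319$.

The tails $T_j=h^{-4}\sum_{|\xi|\ge j}n_{12}(\xi)$ therefore satisfy
$$
T_j'\le1.2\,\big[4(T_{j-1}-T_j)-2j(T_j-T_{j+1})-T_j\big],\qquad j\ge1,
$$
where for $j=1$ we replace $T_0-T_1$ by $3G(4)$. By Eq. (3), the tails $\bar T_j$ of $3g^*$ with $u=4$ make the right-hand side vanish.

The differences $T_j-\bar T_j$ are initially negative, and they tend to zero as $j\to\infty$, uniformly in time. At a positive maximum over $j$, the derivative would be negative. Thus $T_j\le\bar T_j$ throughout, and
$$
W_{12}/h^4\le U_{12}+3(1-G(4))<3 .
$$

All bounds in Eq. (C1) have now been improved, so the solution is regular and satisfies them for all times. It has $f_0=x_2+O(h^2)=2/5+O(h)$. The density of covered edges is at most $\pi_1^2W_{11}+2\pi_1W_{12}+m_{221}+m_{222}=O(h^5)$, which is a fraction $O(h)$ of $p$. This proves Theorem 4(ii). ∎

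## References

[1] T. Gross and B. Blasius, J. R. Soc. Interface **5**, 259 (2008).

[2] F. Battiston *et al.*, Phys. Rep. **874**, 1 (2020).

[3] D. Schlager, K. Clauß, and C. Kuehn, "Stability analysis of multiplayer games on adaptive simplicial complexes," arXiv:2111.07852.

[4] L. Horstmeyer and C. Kuehn, "An adaptive voter model on simplicial complexes," arXiv:1909.05812.

[5] G. Zschaler, A. Traulsen, and T. Gross, "A homoclinic route to asymptotic full cooperation in adaptive networks and its failure," arXiv:0910.0940.

[6] Y. Yao, Y. Zhang, J. Wu, M. Feng, and A. Szolnoki, "Payoff-driven coevolution and oscillatory dynamics in hypergraph," arXiv:2605.25016.

[7] P. Grindrod, D. J. Higham, and M. C. Parsons, "Bistability through triadic closure," Internet Math. **8**, 402 (2012).

[8] S. Di Giovacchino, D. J. Higham, and K. C. Zygalakis, "A hierarchy of network models giving bistability under triadic closure," arXiv:2111.05715.

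[9] A. Asikainen *et al.*, "Cumulative effects of triadic closure and homophily in social networks," arXiv:1809.06057.

[10] R. Basu and A. Sly, "Evolving voter model on dense random graphs," arXiv:1501.03134.

[11] S. Baldassarri, P. Braunsteins, F. den Hollander, and M. Mandjes, "Opinion dynamics on dense dynamic random graphs," arXiv:2410.14618.

[12] S. Athreya, F. den Hollander, and A. Röllin, "Co-evolving vertex and edge dynamics in dense graphs," arXiv:2504.06493.

[13] L. Lovász, *Large Networks and Graph Limits* (AMS, 2012).

[14] T. G. Kurtz, "Averaging for martingale problems and stochastic approximation," in *Applied Stochastic Analysis* (Springer, 1992).

[15] D. A. Freedman, Ann. Probab. **3**, 100 (1975); for continuous time, S. van de Geer, Ann. Statist. **23**, 1779 (1995).

[16] K.-J. Engel and R. Nagel, *One-Parameter Semigroups for Linear Evolution Equations* (Springer, 2000).

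[17] Y. Guo and W. A. Strauss, Comm. Pure Appl. Math. **48**, 861 (1995).
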